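# Optimal Nyström landmarks for the Gaussian kernel forget the data density

Claude

*Autonomous unpublished manuscript*

**The Nyström method approximates a large kernel matrix from a few landmark points. Many error bounds are available, but they do not say which points make the best landmarks. We answer this question asymptotically for the Gaussian kernel. Our starting point is a dimension-free rigidity theorem: any landmark set that nearly matches the accuracy of a spectral decomposition must be distributed like the leverage scores. For k landmarks, bandwidth σ, and data filling a d-dimensional analytic manifold, we deduce that when k = σ^(−γ) with d < γ < 2d, every near-optimal landmark set becomes uniform in Riemannian volume, whatever the density of the data. This covers the exact optimum, determinantal sampling, and pivoted Cholesky factorization. We find the optimal error exponent and prove that uniform sampling misses it for every nonconstant, continuous, positive density. For Euclidean domains we also identify the limit at the critical scale γ = 2d, through an obstacle problem for the complex Monge–Ampère operator. Beyond that scale, determinant-based rules converge to the equilibrium measure of the domain.**

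kernel methods | landmark selection | determinantal sampling | pluripotential theory

Many methods for clustering and dimension reduction require the leading eigenvectors of a kernel matrix with one row for each data point. When this matrix is too large to decompose, the Nyström method (1, 2) reconstructs it from the columns belonging to $k$ landmarks. Belabbas and Wolfe (3) framed the choice of landmarks as a search for the most informative subset of the data. They proved that drawing a subset in proportion to its principal minor gives an expected error of at most $k+1$ times the sum of the discarded eigenvalues. In simulations on a circle and on a sphere with its cap removed, this rule outperformed uniform sampling.

Their work raises three questions. Where do the most informative points lie? How much is lost by sampling uniformly? And what do the extended eigenvectors converge to? The first concerns an optimization problem that is NP-hard for general kernels in the trace norm (4), so its solutions cannot be described by following the steps of an efficient algorithm.

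In this article we treat all three questions for the Gaussian kernel. We first show that accuracy alone constrains the location of the landmarks. We then identify their limiting distribution, which depends on how $k$ compares with the bandwidth $\sigma$:

| Number of landmarks | Limiting distribution | Proved for |
|---|---|---|
| $k\ll\sigma^{-d}$ | that of the data | determinantal sampling |
| $k=\sigma^{-\gamma}$, $d<\gamma<2d$ | Riemannian volume | every near-optimal selection |
| $k\sim\tau\sigma^{-2d}$ | a Monge–Ampère measure | every near-optimal selection |
| $k\gg\sigma^{-2d}$ | equilibrium measure | determinant-based rules |

The last two rows concern domains in $\mathbb R^d$. In the last three, the limit depends on the data only through their support.

## The Nyström Extension for the Gaussian Kernel

Let $x_1,\dots,x_n$ be distinct points in the unit ball of $\mathbb R^D$, let $0<\sigma\le1$, and set $g(x,y)=e^{-|x-y|^2/2\sigma^2}$. The matrix $G_{ij}=g(x_i,x_j)$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$, orthonormal eigenvectors $u_j$, and best rank-$r$ approximation $G_r$. A multi-index $I$ of cardinality $k$ determines the principal submatrix $G_I$ and the Nyström approximation $\widetilde G=G_{\cdot\times I}G_I^{-1}G_{I\times\cdot}$. For matrices and operators, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_2$ the operator norm.

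We study the *landmark measure* and the *leverage measure*,

$$\nu_I:=\frac1k\sum_{i\in I}\delta_{x_i},\qquad \ell_r:=\frac1r\sum_{i=1}^n\sum_{j\le r}u_j(i)^2\,\delta_{x_i}.$$

Convergence of measures is always weak convergence.

Let $\mathcal H$ be the complex reproducing kernel Hilbert space of $g$, and write $g_x=g(x,\cdot)$. The functions

$$\varphi_\alpha(x)=\frac{x^\alpha}{\sigma^{|\alpha|}\sqrt{\alpha!}}\,e^{-|x|^2/2\sigma^2}$$

form an orthonormal basis. Every $f\in\mathcal H$ extends to an entire function, and

$$|f(z)|\le\|f\|\,e^{|\operatorname{Im}z|^2/\sigma^2},\qquad \|f\|^2=c_D\,\sigma^{-D}\int|\hat f(\omega)|^2e^{\sigma^2|\omega|^2/2}\,d\omega. \qquad\textbf{[1]}$$

The operator $\mathcal C=\sum_i g_{x_i}\otimes g_{x_i}$ has quadratic form $\sum_i|f(x_i)|^2$ and nonzero eigenvalues $\lambda_j$. Let $P$ be the orthogonal projector onto $\mathcal V=\operatorname{span}\{g_{x_i}:i\in I\}$. Since $G-\widetilde G$ is the Gram matrix of the vectors $(1-P)g_{x_i}$,

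$$\|G-\widetilde G\|_2=\|(1-P)\,\mathcal C\,(1-P)\|_2. \qquad\textbf{[2]}$$

By the *determinant-based rules* we mean the following four:

- determinantal sampling, which draws $I$ with probability proportional to $\det G_I$ (3, 5);
- maximization of $\det G_I$ (6);
- greedy pivoting, which repeatedly takes the largest diagonal entry of the current residual, and is the stepwise form of the sorting rule of ref. 3;
- random pivoting, which samples in proportion to the residual diagonal (7).

Our limit theorems concern sequences of problems with $k\to\infty$ and $k<n\le k^A$, for a fixed $A$. We call a sequence of multi-indices *near-optimal* if

$$\|G-\widetilde G\|\le\|G-G_r\|\quad\text{for some } r=k-o(k/\log k). \qquad\textbf{[3]}$$

For the geometric results, $\mathcal M\subset\mathbb R^D$ is a fixed embedded real-analytic submanifold of dimension $d\ge1$. A *region* is a compact subset of $\mathcal M$ that is the closure of a nonempty open set with Lipschitz (possibly empty) boundary. Its volume is written $|\cdot|$. The data lie in a fixed region $X$ inside the unit ball, and every point of $X$ is within distance $h=o(k^{-1/d})$ of a data point. Independent samples from a density bounded below have this property with probability tending to one if $n\gg k\log k$. Positive constants $c,C$ may change from line to line.

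## Main Results

**Accurate Landmarks Follow the Leverage Scores.** Our first result holds for every dataset, in every dimension, however the landmarks were chosen.

**Theorem 1.** *Suppose that $\|G-\widetilde G\|_2\le\eta^2\lambda_r$ with $0\le\eta\le1/2$. Let $q(x)=(\theta\cdot x)^p$ for a unit vector $\theta$ and an integer $p\ge1$, and put*

$$b=\big(e+\sigma^2(2p+1+\log(n/\lambda_r))\big)^{p/2}.$$

*Then $r\le k$, and*

$$\Big|\int q\,d\nu_I-\int q\,d\ell_r\Big|\le 2b\eta+11\,pb\,\frac{k-r}{k}\log(k+3).$$

We will express both integrals as traces of matrices that nearly agree up to a perturbation of low rank. That perturbation may have large norm, so we need the following estimate, in which the norm enters only through its logarithm.

**Lemma 1.** *Let $B,B_0$ be square matrices with $\operatorname{rank}(B-B_0)\le l$. If the spectral radius of $B$ and $\|B_0\|_2$ are both at most $b_0$, then*

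$$|\operatorname{tr}B-\operatorname{tr}B_0|\le4b_0\,l\log(2+\|B\|_2/b_0).$$

*Proof:* The function $F(z)=\log[\det(1-zB)/\det(1-zB_0)]$ is holomorphic for $|z|<1/b_0$, with $F(0)=0$ and $F'(0)=\operatorname{tr}B_0-\operatorname{tr}B$. On the circle $|z|=1/(2b_0)$ we have $e^F=\det(1-\Delta)$, where $\Delta=z(1-zB_0)^{-1}(B-B_0)$ has rank at most $l$ and operator norm at most $1+\|B\|_2/b_0$. Thus $\operatorname{Re}F\le l\log(2+\|B\|_2/b_0)$ on that circle. Carathéodory's inequality gives $|F'(0)|\le4b_0\max\operatorname{Re}F$. ∎

*Proof of Theorem 1:* Rotate so that $\theta$ is the first coordinate vector, and let $M$ be multiplication by $\theta\cdot x$. It maps $\varphi_\alpha$ to $\sigma\sqrt{\alpha_1+1}\,\varphi_{\alpha+\theta}$. Both $M$ and $M^*$ preserve the space of functions with rapidly decreasing coefficients, which contains every $g_x$. On this space,

$$M^*g_x=(\theta\cdot x)\,g_x,\qquad M^*M-MM^*=\sigma^2. \qquad\textbf{[4]}$$

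*The landmark space.* Let $P_j$ project onto the span of $g_{x_i}$ over the first $j$ landmarks. This span is invariant under $M^*$, so Eq. **4** gives

$$\sigma^2j=\|MP_j\|^2-\|M^*P_j\|^2=\|(1-P_j)MP_j\|^2.$$

In the Gram–Schmidt basis of $\mathcal V$, the matrix $PMP$ is lower triangular with diagonal entries $\theta\cdot x_i$. By the last identity, the part of column $j$ below the diagonal has squared norm at most $\sigma^2j$. Hence $\|PMP\|_2\le k+1$.

It follows that $B=(PMP)^p$, acting on $\mathcal V$, has eigenvalues $q(x_i)$, $i\in I$, and satisfies $\|B\|_2\le(k+1)^p$. Invariance of $\mathcal V$ under $M^*$ also gives $BP=PM^p$.

*The leading eigenspace.* The functions $f_j=\lambda_j^{-1/2}\sum_iu_j(i)g_{x_i}$ are orthonormal eigenvectors of $\mathcal C$, with $f_j(x_i)=\lambda_j^{1/2}u_j(i)$. Let $\Pi$ project onto $\mathcal U=\operatorname{span}\{f_1,\dots,f_r\}$. The reproducing property yields

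$$\operatorname{tr}(\Pi M^p\Pi)=r\int q\,d\ell_r.$$

We claim that $\|M^p\Pi\|_2\le b$. A unit vector $f\in\mathcal U$ has the form $\sum_ic_ig_{x_i}$ with $(\sum_i|c_i|)^2\le n/\lambda_r$. Draw $\alpha$ with probability $|\langle f,\varphi_\alpha\rangle|^2$ and put $Z=\alpha_1$. For $l=p+\lceil\log(n/\lambda_r)\rceil$, Eq. **4** gives

$$\sigma^{2l}\,\mathbb E(Z-l)_+^l\le\sigma^{2l}\,\mathbb E[Z(Z-1)\cdots(Z-l+1)]=\|M^{*l}f\|^2\le n/\lambda_r\le e^l.$$

Since $p\le l$, Minkowski's inequality now proves the claim:

$$\|M^pf\|^2\le\mathbb E\big(\sigma^2(Z+p)\big)^p\le\big(e+\sigma^2(l+p)\big)^p\le b^2.$$

*Comparison.* As $\mathcal C\succeq\lambda_r\Pi$, Eq. **2** implies $\|(1-P)\Pi\|_2\le\eta$. Thus $T=\Pi P\Pi$ satisfies $1-\eta^2\preceq T\preceq1$ on $\mathcal U$, and $W=PT^{-1/2}$ is an isometry from $\mathcal U$ into $\mathcal V$. In particular, $r\le k$.

The compression $J=W^*BW=W^*M^pT^{-1/2}$ has operator norm at most $1.2b$, and its trace is $\operatorname{tr}(T^{-1}\Pi PM^p\Pi)$. Moreover,

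$$T^{-1}\Pi P-\Pi=-T^{-1}\Pi(1-P)(1-\Pi)$$

has operator norm at most $2\eta$. Hence $|\operatorname{tr}J-r\int q\,d\ell_r|\le2rb\eta$.

Finally, $B_0=WJW^*$ differs from $B$ by a matrix of rank at most $2(k-r)$. *Lemma 1* with $b_0=1.2b$ gives

$$\Big|k\int q\,d\nu_I-\operatorname{tr}J\Big|\le9.6\,pb\,(k-r)\log(k+3).$$

Replacing $r\int q\,d\ell_r$ by $k\int q\,d\ell_r$ costs at most $k-r$, and the theorem follows. ∎

The next two lemmas connect this result to the selection rules. From now on, $s=\lceil k/\log^2k\rceil$.

**Lemma 2.** *With probability at least $1-2/k$, each determinant-based rule satisfies*

$$\det G_I\ge\frac1k\prod_{j\le k}\frac{\lambda_j}{n} \qquad\textbf{[5]}$$

*and $\|G-\widetilde G\|\le e^{O(\log^3k)}\lambda_{k-s}$. The latter bound also holds for the multi-index that minimizes the error in any unitarily invariant norm.*

*Proof:* For determinantal sampling, $\mathbb E[1/\det G_I]\le n^k/\prod_{j\le k}\lambda_j$. The proof of theorem 1 of ref. 3 gives $\mathbb E\operatorname{tr}(G-\widetilde G)\le(k+1)\sum_{j>k}\lambda_j$. Markov's inequality yields both assertions. The second expectation also covers the minimizers, because normalized unitarily invariant norms agree within a factor $n$.

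For the pivoting rules, let $p_j$ be the $j$th pivot and $t_j\ge\lambda_j$ the trace of the residual from which it is chosen. Given the past, $t_j/(np_j)$ has mean at most one. So with probability at least $1-1/k$, and always for greedy pivoting,

$$\prod_{j\le k}\frac{t_j}{n}\le k\prod_{j\le k}p_j=k\det G_I\le k\prod_{j\le k}\lambda_j.$$

This implies **5**. It also forces $t_j\le(kn^k)^{1/s}\lambda_j$ for some $j>k-s$, and the final error is at most $t_j$.

A maximal determinant is at least the greedy one, and its residual has entries at most $(k+1)\lambda_{k+1}$ in modulus (6). ∎

**Lemma 3.** *Suppose that*

*(i) $\sigma^2\log(n/\lambda_k)=O(1)$;*

*(ii) $\lambda_{j-s}\ge e^{k^c}\lambda_j$ for $k/2\le j\le k$ and all large $k$;*

*(iii) $\ell_k\to\mu$.*

*Then $\nu_I\to\mu$ for every near-optimal sequence. The selections of Lemma 2 are near-optimal, with probability tending to one in the random cases.*

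*Proof:* By **3** and (ii), $\|G-\widetilde G\|_2\le n\lambda_r\le ne^{-k^c}\lambda_{r-s}$. Apply *Theorem 1* at rank $r-s$. Its constant $b$ is bounded by (i), so both error terms tend to zero. Also, $\ell_{r-s}-\ell_k\to0$ in total variation. Powers of linear forms span the polynomials, so $\nu_I\to\mu$.

For the last assertion, *Lemma 2* and (ii) give $\|G-\widetilde G\|\le\lambda_{k-2s}\le\|G-G_{k-2s-1}\|$. ∎

**Equidistribution on a Manifold.** Let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$, and set

$$E_*:=2\pi^2\sigma^2\Big(\frac{k}{\omega_d|X|}\Big)^{2/d}.$$

**Theorem 2.** *Let $k=\sigma^{-\gamma+o(1)}$ with $d<\gamma<2d$. For every near-optimal sequence, $\nu_I$ converges to normalized volume on $X$, and*

$$\|G-\widetilde G\|=e^{-(1+o(1))E_*}.$$

*The error-minimizing multi-index is near-optimal. So is the output of each determinant-based rule, with probability tending to one.*

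The proof requires a count of exponentially small eigenvalues. For a region $Y$, let $G_Y$ be the principal submatrix indexed by the data in $Y$. Let $N_Y(E)$ be the number of its eigenvalues that are at least $e^{-E}$.

**Lemma 4.** *Fix a region $Y$ and $\epsilon>0$. Suppose that $\sigma\to0$, $E\ge\sigma^{-\epsilon}$, $\sigma^2E\to0$, and $\log n=O(\log(1/\sigma))$. Put*

$$R=\sqrt{2E}/\sigma,\qquad a=(\sigma^2E)^{1/6},\qquad\kappa=a+E^{-1/2}.$$

*Then*

$$N_Y(E)\le(1+O(\kappa))\,\omega_d|Y|\,(R/2\pi)^d. \qquad\textbf{[6]}$$

*If $Y\subset X$ and $hR\to0$, then the matching lower bound holds.*

*Proof:* Cut $Y$ into finitely many pieces contained in analytic charts, and lay a grid of mesh $a$ in each chart. After an affine change of variable, each grid cell has the form $\chi(Q)$. Here $Q$ is a centered parallelepiped of diameter comparable to $a$ and bounded eccentricity, $\chi$ is holomorphic and bounded on a ball of fixed radius, and $\chi'(0)$ is an isometry. Cells of total volume $|Y|+O(a)$ cover $Y$, and disjoint cells of total volume $|Y|-O(a)$ fit inside it.

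Since $aR\ge E$, the number of Fourier frequencies $\xi$ of $Q$ with $|\xi|\le R$ is $(1+O(\kappa))\,\omega_d|\chi(Q)|(R/2\pi)^d$. The same count holds after dilating $Q$ by $1+O(a)$. Throughout, fixed powers of $1/\sigma$ are absorbed into $e^{O(\kappa E)}$.

*Upper bound.* Let $\|f\|=1$ and $y=E/R=\sigma\sqrt{E/2}$. By **1** and Cauchy's estimate on discs of radius $y$, for every unit vector $\theta$,

$$|\partial_\theta^j(f\circ\chi)|\le j!\,y^{-j}e^{E/2+O(\kappa E)}\quad\text{on }2Q.$$

Put $p=\lceil E\rceil$. Convolving an indicator function with $p$ mollifiers of width $ca^2/p$ gives an Ehrenpreis cutoff $\psi$. It equals one on $Q$, is supported inside $(1+a)Q$, and satisfies $|\partial_\theta^j\psi|\le(Cp/a^2)^j$ for $j\le p$. Leibniz's rule, Stirling's formula, and $y\le a^3$ yield

$$|\partial_\theta^p(\psi\cdot f\circ\chi)|\le p!\,y^{-p}e^{E/2+O(\kappa E)}e^{Cpy/a^2}\le R^pe^{-E/2+O(\kappa E)}.$$

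The Fourier coefficient of $\psi\cdot f\circ\chi$ on $(1+a)Q$ at frequency $\xi$ is therefore at most $(R/|\xi|)^pe^{-E/2+O(\kappa E)}$ in modulus.

Now require the coefficients with $|\xi|\le R$ to vanish, for every cell of the cover. The number of these linear conditions is bounded by the right side of **6**. Under them, summing the remaining coefficients gives $\sum_{x_i\in Y}|f(x_i)|^2\le e^{-E+O(\kappa E)}$. The min–max principle proves **6**, after changing $E$ by a factor $1+O(\kappa)$.

*Lower bound.* For each of the disjoint cells, choose Euclidean coordinates in which $\chi(x)=(x,0)+O(|x|^2)$. Define

$$Q^-=(1-Ca)Q,\qquad \mathsf B=Q^-\times[-a,a]^{D-d}.$$

For large $C$, every point of $Q^-$ is the projection of a point of $\chi(Q)\cap\mathsf B$. Moreover, every point of $\mathcal M$ within distance $a^2$ of $\mathsf B$ lies in the cell.

Let $\psi$ now be the indicator of $\mathsf B$ convolved with a Gaussian density of standard deviation $w=\sigma E^{1/4}$. Then $\psi\ge c$ within distance $w$ of $\mathsf B$, while $\psi\le Ce^{-\sqrt E/4}$ on the other cells.

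Consider $f=\sum_{\rm cells}\psi T$. Each $T$ is a trigonometric polynomial in the $d$ tangential coordinates, periodic on $Q^-$, with frequencies $|\xi|\le R$. Normalize so that the largest coefficient over all cells has modulus one. By **1**, each mode satisfies

$$\|\psi e^{i\xi\cdot x}\|^2\le C\sigma^{-D}\int e^{-w^2|\omega-\xi|^2+\sigma^2|\omega|^2/2}\,d\omega\le e^{E+O(\kappa E)},$$

so $\|f\|^2\le e^{E+O(\kappa E)}$.

In the cell containing the largest coefficient, $\max|T|\ge1$. Bernstein's inequality $|\nabla T|\le R\max|T|$ shows that $|T|\ge1/2$ at a data point within $h$ of a maximizer in $\chi(Q)\cap\mathsf B$. That data point lies in the cell, where the other cells contribute $o(1)$. Hence $\sum_{x_i\in Y}|f(x_i)|^2\ge c$. In particular the modes are linearly independent, and min–max gives the lower bound, again after adjusting $E$. ∎

*Proof of Theorem 2:* Since $d<\gamma<2d$, both $E_*$ and $1/(\sigma^2E_*)$ exceed a positive power of $k$. *Lemma 4* therefore gives

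$$\log(1/\lambda_j)=(1+O(k^{-c}))\,(j/k)^{2/d}E_*,\qquad k/4\le j\le2k.$$

This verifies (i) and (ii) of *Lemma 3*. It also gives the error exponent, because $\lambda_{k+1}\le\|G-\widetilde G\|\le n\lambda_r$.

For (iii), put $\lambda=\lambda_k/n$. The projector onto the first $k$ eigenvectors is dominated by $(1+1/n)G(G+\lambda)^{-1}$. A principal block of the inverse of a positive-definite matrix dominates the inverse of that block. Thus, for each region $Y$,

$$\frac{k\,\ell_k(Y)}{1+1/n}\le\operatorname{tr}\big(G_Y(G_Y+\lambda)^{-1}\big)\le N_Y(\log(n/\lambda))+1.$$

By **6**, $\limsup\ell_k(Y)\le|Y|/|X|$. Approximation from outside extends this inequality to all closed subsets of $X$, which proves weak convergence. ∎

**The Cost of Uniform Sampling.** The Gaussian kernel has constant diagonal, so sampling by diagonal entries amounts to sampling uniformly. The accuracy of this baseline is limited by the sparsest part of the data.

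**Theorem 3.** *In the setting of Theorem 2, let the data be independent with a continuous positive density $\rho$ on $X$, and let $n\gg k\log k$. If $I$ is uniformly random, then with probability tending to one,*

$$\|G-\widetilde G\|_2\ge\exp\Big(-(1+o(1))\,\big(|X|\min\rho\big)^{2/d}E_*\Big).$$

Unless $\rho$ is constant, $|X|\min\rho<1$. To match the error of determinantal sampling, uniform sampling then needs asymptotically at least $1/(|X|\min\rho)$ times as many landmarks.

*Proof:* The landmarks are independent samples from $\rho$. We first show that

$$\mathbb E\log(1/\det G_I)=o(k/\sigma^2). \qquad\textbf{[7]}$$

The determinant is a product of $k$ pivots, each at most one. The pivot at a new point $x$ is at least $|f(x)|^2$, for any unit $f\in\mathcal H$ that vanishes at the earlier landmarks.

Cover $X$ by $O(\epsilon^{-d})$ coordinate balls of radius $\epsilon$. For each ball, the construction in *Lemma 4*, with $E$ a large multiple of $E_*$, supplies a space of dimension greater than $k$. It thus contains such an $f$ whose maximum modulus $M_0$ on the ball is at least $e^{-C_\epsilon E_*}$. On the concentric complex ball of radius $4\epsilon$, **1** gives $|f|\le M_1:=e^{C\epsilon^2/\sigma^2}$.

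Cartan's estimate, applied on lines through a maximizer, bounds the mean of $\log(M_1/|f|)$ over the real ball by $C\log(M_1/M_0)$. Hence the expected negative logarithm of each pivot is at most $C\epsilon^2/\sigma^2+C_\epsilon E_*$. Since $\sigma^2E_*\to0$ and $\epsilon$ is arbitrary, Eq. **7** follows.

Next choose concentric coordinate balls $Y'\subset Y\subset X$ such that $\int_Y\rho\le(\min\rho+\epsilon)|Y'|$ and $X\setminus Y$ is at distance at least some $\delta>0$ from $Y'$. The eigenvalues of $G_I$ are at most $k$. So by Eq. **7**, with probability tending to one only $o(k)$ of them lie below $e^{-\delta^2/2\sigma^2}$. Call their eigenvectors exceptional.

Put $r=\lceil k(\min\rho+2\epsilon)|Y'|\rceil$ and $\lambda'=\lambda_r(G_{Y'})$. With probability tending to one, $r$ exceeds the number of landmarks in $Y$ plus the number of exceptional eigenvectors. The leading $r$-dimensional eigenspace of $\sum_{x_i\in Y'}g_{x_i}\otimes g_{x_i}$ then contains a unit vector $f$ that vanishes at the landmarks in $Y$, and whose vector of landmark values $f_I$ is orthogonal to every exceptional eigenvector.

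On $X\setminus Y$ we have $|f|^2\le(n/\lambda')e^{-\delta^2/\sigma^2}$. *Lemma 4* gives

$$\log(1/\lambda')=(1+o(1))\big(|X|(\min\rho+2\epsilon)\big)^{2/d}E_*=o(\sigma^{-2}).$$

Consequently,

$$\|Pf\|^2=f_I^*G_I^{-1}f_I\le(kn/\lambda')\,e^{-\delta^2/2\sigma^2}\to0.$$

Since $\mathcal C\succeq\lambda'f\otimes f$, Eq. **2** yields $\|G-\widetilde G\|_2\ge(1-o(1))\lambda'$. Let $\epsilon\to0$. ∎

**The Critical Scale.** When $k$ is of order $\sigma^{-2d}$, the cells in *Lemma 4* can no longer be small, and the global shape of $X$ matters. In this subsection and the next, we take $\mathcal M=\mathbb R^d$, assume $h=o(k^{-2/d})$, and write $m=\sigma^{-2}$.

For a locally bounded plurisubharmonic (psh) function $v$ on $\mathbb C^d$, let $\operatorname{MA}(v)=(\frac{i}{2\pi}\partial\bar\partial v)^d$ be its Monge–Ampère measure (8). A star denotes upper semicontinuous regularization. For $t>0$, define

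$$V_t:=\big(\sup\{v\text{ psh}:\ v\le|z|^2\text{ on }\mathbb C^d,\ \ v\le|x|^2-t\text{ on }X\}\big)^*,\qquad\mu_t:=\frac1{d!}\operatorname{MA}(V_t)\big|_X. \qquad\textbf{[8]}$$

**Theorem 4.** *The measures $\mu_t$ are nondecreasing in $t$, and their mass varies continuously from $0$ to $\infty$. Suppose that $k\sigma^{2d}\to\tau\in(0,\infty)$, and choose $t$ with $\mu_t(X)=\tau$. Then $\nu_I\to\mu_t/\tau$ for every near-optimal sequence, and the selections named in Theorem 2 are again near-optimal. For every $t'>0$, the least number of landmarks that achieves error $e^{-t'/\sigma^2}$ is $(\mu_{t'}(X)+o(1))\sigma^{-2d}$.*

Let $\mathcal P_L$ be the space of polynomials of degree at most $L$, with dimension $n_L\sim L^d/d!$. Let $\mathcal L_a$ be the class of psh functions bounded above by $a\log(1+|z|^2)+O(1)$. We use the following special case of theorems A and B of ref. 9.

**Lemma 5 [Berman–Boucksom (9)].** *Let $K\subset\mathbb C^d$ be compact and not pluripolar. For $Q\in C(K)$, put $V_{K,Q}=(\sup\{v\in\mathcal L_1:v\le Q\text{ on }K\})^*$. There is a Gateaux differentiable functional $\mathcal E$ on $C(K)$, with derivative $\operatorname{MA}(V_{K,Q})$ at $Q$, that has the following property. If Hermitian forms $H,H'$ on $\mathcal P_L$ agree within factors $e^{o(L)}$ with $\sup_K|F|^2e^{-LQ}$ and $\sup_K|F|^2e^{-LQ'}$, respectively, then*

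$$\frac1{Ln_L}\log\frac{\det H}{\det H'}\longrightarrow\mathcal E(Q')-\mathcal E(Q).$$

Because $X$ is Lipschitz, its points $x$ lie in mutually congruent $d$-simplices $\Gamma_x\subset X$, of any sufficiently small fixed diameter. We need two classical facts about them.

- **(F1)** If $F\in\mathcal P_L$ and $L=O(k^{1/d})$, then for large $k$ we have $\sup_{\Gamma_x}|F|\le2|F(x_i)|$ at some data point within $h$ of $\Gamma_x$. Indeed, by Taylor's formula and Markov's polynomial inequality, moving a distance $h$ from a maximizer changes $F$ by at most $(e^{CL^2h}-1)\sup_{\Gamma_x}|F|$.
- **(F2)** Every $v\in\mathcal L_a$ satisfies the Bernstein–Walsh inequality $v\le\sup_{\Gamma_x}v+aV_{\Gamma_x,0}$. The function $V_{\Gamma_x,0}$ belongs to $\mathcal L_1$, is continuous, and vanishes on $\Gamma_x$ (8).

**Lemma 6.** *If $k\sigma^{2d}\to\tau\in(0,\infty)$, then for every $t>0$,*

$$m^{-d}\sum_i\big[G(G+e^{-mt})^{-1}\big]_{ii}\,\delta_{x_i}\longrightarrow\mu_t. \qquad\textbf{[9]}$$

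*Moreover, $G$ has $O(m^{d-1})$ eigenvalues in $[e^{-E},e^{1-E}]$, uniformly for $E/m$ in compact subsets of $(0,\infty)$.*

*Proof:* Fix $0<t_0<t<t_1$. For $u\in C(X)$ with values in $[t_0,t_1]$, set

$$\Phi(u)=\log\det\big(1+\operatorname{diag}(e^{mu(x_i)})\,G\big).$$

Expansion in principal minors shows that $\Phi$ is convex.

*Reduction to polynomials.* Let $a$ be a large constant and $L=\lfloor am\rfloor$. Form $G^L\preceq G$ by keeping the terms $|\alpha|\le L$ of $g=\sum_\alpha\varphi_\alpha\otimes\varphi_\alpha$. Then

$$\operatorname{tr}(G-G^L)\le n\sum_{j>L}\frac{m^j}{j!}\le2n(e/a)^{am}\le e^{-2t_1m}. \qquad\textbf{[10]}$$

Hence $\Phi(u)=\log(\det H_u/\det H)+o(1)$. Here $H$ and $H_u$ are the squared norms on $\mathcal P_L$ of $L^2(\nu_0)$ and $L^2(\nu_0+\nu_1)$, where

$$d\nu_0=(m/\pi)^de^{-m|z|^2}dz\ \text{ on }\mathbb C^d,\qquad\nu_1=\sum_ie^{m(u(x_i)-|x_i|^2)}\delta_{x_i}.$$

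Orthogonality of the monomials gives

$$|F(z)|^2e^{-m|z|^2}\le H(F),\qquad\int|z|^2|F|^2\,d\nu_0\le\frac{L+d}{m}\,H(F). \qquad\textbf{[11]}$$

*Comparison with a supremum norm.* By (F2), applied to small simplices, there is a $\delta\in(0,1)$ such that the open $\delta$-neighborhood $\Omega$ of $X$ in $\mathbb C^d$ satisfies

$$v\in\mathcal L_a,\quad v\le|x|^2-t_0\text{ on }X\quad\Longrightarrow\quad v\le|z|^2-t_0/2\text{ on }\Omega. \qquad\textbf{[12]}$$

Let $K=X\cup(\{|z|^2\le2a\}\setminus\Omega)$. Define $Q_u=|z|^2-u$ on $X$ and $Q_u=|z|^2$ on the rest of $K$. The two parts of $K$ are separated, so $Q_u$ is continuous. We claim that

$$H_u(F)=e^{o(m)}\sup_K|F|^2e^{-mQ_u}. \qquad\textbf{[13]}$$

The lower bound follows from **11** off $X$, and on $X$ from (F1) with arbitrarily small simplices. For the upper bound, normalize the supremum to one. Applying **12** to $m^{-1}\log|F|^2$ shows that $|F|^2e^{-m|z|^2}\le1$ on the whole ball $|z|^2\le2a$. By **11**, this ball carries at least a third of $H(F)$. Thus $H_u(F)\le Cm^d+n$, which proves Eq. **13**.

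*Identification of the envelope.* We show that $aV_{K,Q_t/a}=V_t$ on $|z|^2<a$. Suppose that $v\in\mathcal L_a$ and $v\le Q_t$ on $K$. Then $v\le|z|^2$ on $\Omega$ by **12**. For $|z|^2\ge a$, the maximum principle gives $v\le a+a\log(|z|^2/a)\le|z|^2$. So $v$ is admissible in Eq. **8**.

Conversely, choose $a_0>1$ with $a_0\log a_0-a_0\ge t_1$; we may assume $a>a_0$. Let $v_0=a_0+a_0\log(|z|^2/a_0)$ for $|z|^2\le a_0$, and $v_0=|z|^2$ elsewhere. This function is admissible in Eq. **8**. For any admissible $v$, the maximum $\max(v,v_0)$ equals $|z|^2$ when $|z|^2\ge a_0$. Replacing it by $a+a\log(|z|^2/a)$ for $|z|^2\ge a$ gives a member of $\mathcal L_a$ that is at most $Q_t$ on $K$. The two envelopes therefore agree as stated.

*Differentiation.* Fix $w\in C(X)$. By Eq. **13** and *Lemma 5*, for small $|\epsilon|$,

$$\frac{\Phi(t+\epsilon w)-\Phi(t)}{m^{d+1}}\longrightarrow\frac{a^{d+1}}{d!}\big[\mathcal E(Q_t/a)-\mathcal E(Q_{t+\epsilon w}/a)\big].$$

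The derivative of the limit at $\epsilon=0$ is $\int w\,d\mu_t$. Derivatives of convex functions converge wherever their limit is differentiable, and this gives **9**.

*Eigenvalues in a short window.* Take the constant function $u=E/m\in[t_0,t_1]$. Let $\mathsf P$ be the orthogonal projector onto $\mathcal P_L$ in $L^2(\nu_0+\nu_1)$, with kernel $\mathsf P(z,z')$. Its compression to $L^2(\nu_1)$ has eigenvalues $p_j=\lambda_j(G^L)/(\lambda_j(G^L)+e^{-E})$. Therefore

$$\sum_jp_j(1-p_j)=\iint|\mathsf P(x,z)|^2\,d\nu_1(x)\,d\nu_0(z).$$

The part with $z\in\Omega$ is at most $\int_\Omega\mathsf P(z,z)\,d\nu_0\le e^{-mt_0/2+o(m)}$, by **12** and Eq. **13**.

On the remaining part, $|x-z|\ge\delta$. It is thus at most $\delta^{-2}\sum_{l=1}^d\|\mathsf PZ_l-Z_l\mathsf P\|^2$, where $Z_l$ is multiplication by $z_l$. Since $Z_l$ is normal, each term equals $2\|(1-\mathsf P)Z_l\mathsf P\|^2$. The operator $(1-\mathsf P)Z_l\mathsf P$ vanishes on $\mathcal P_{L-1}$, so it has rank $O(m^{d-1})$. Its operator norm is bounded by **11**.

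Hence $\sum_jp_j(1-p_j)=O(m^{d-1})$. By **10**, each eigenvalue of $G$ in the window contributes at least a constant to this sum. ∎

*Proof of Theorem 4:* Monotonicity of $\mu_t$ follows from **9**. Summing the window estimate geometrically gives

$$\sum_j\Big|\frac{\lambda_j}{\lambda_j+e^{-mt}}-\mathbf 1\{\lambda_j\ge e^{-mt}\}\Big|=O(m^{d-1}).$$

Thus $N_X(mt)=(\mu_t(X)+o(1))m^d$, and a second use of the window estimate shows that $\mu_t(X)$ is continuous. If $\mu_t(X)=\tau$, then $k=N_X(mt)+o(k)$, and **9** gives $\ell_k\to\mu_t/\tau$.

As $t\to0$, $V_t\to|z|^2$ uniformly, so the Monge–Ampère measures converge (8). Since $X$ is compact and has zero volume in $\mathbb C^d$, we get $\mu_t(X)\to0$. In the other direction, (F1) and (F2) give $H(F)\le e^{C_am}\sum_i|F(x_i)|^2e^{-m|x_i|^2}$ on $\mathcal P_{\lfloor am\rfloor}$, for every fixed $a$. Hence $\mu_t(X)\ge a^d/d!$ for $t>C_a$, and the mass tends to infinity.

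It follows that $m^{-1}\log(1/\lambda_j)$ stays in a compact subset of $(0,\infty)$ for $k/4\le j\le k$. This gives (i) of *Lemma 3*. The window estimate gives $\log(\lambda_{j-s}/\lambda_j)\ge cm/\log^2k$ for $k/2\le j\le k$, which is (ii). So *Lemma 3* applies.

Finally, the least error attainable with $j$ landmarks lies between $\lambda_{j+1}$ and $n^2\lambda_{j+1}$ (3). The asymptotics of $N_X$ then give the stated count. ∎

**Beyond the Critical Scale.** The *equilibrium measure* of $X$ is the probability measure $\mu_X=\operatorname{MA}(V_{X,0})$. On a box it is a product of arcsine laws. On the unit ball its density is proportional to $(1-|x|^2)^{-1/2}$ (8).

**Theorem 5.** *Suppose that $k\sigma^{2d}\to\infty$, as happens when $\sigma$ is fixed. Then $\nu_I\to\mu_X$ for every sequence satisfying* **5**. *In particular, this holds in probability for each determinant-based rule.*

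*Proof:* Let $L$ be the least degree with $n_L\ge k$. Put $\Lambda=\log(L/m)$ and $\zeta=e^{L\Lambda}$. Then $\Lambda\to\infty$ and $\Lambda\le\log L$. For $u\in C(X)$, define

$$S=\zeta\sum_ie^{Lu(x_i)}g_{x_i}\otimes g_{x_i},\qquad\Psi(u)=\log\det(1+S).$$

Let $S_u$ be the block $|\alpha|\le L$ of $S$ in the basis $\varphi_\alpha$. We first show that this block determines $\Psi(u)$ up to $o(kL)$.

For $|\alpha|=j>L$, the bound $\alpha!\ge(j/ed)^j$ gives

$$S_{\alpha\alpha}\le e^{CL-(j-L)\Lambda/2}.$$

By (F1), (F2), and Cauchy's estimate, every coefficient of $F\in\mathcal P_L$ is at most $e^{CL}\max_i|F(x_i)|$ in modulus. Hence $S_u$ is invertible, and for $|\alpha|=j\le L$,

$$(S_u^{-1})_{\alpha\alpha}\le e^{CL}\,\frac{\alpha!}{\zeta m^j}\le e^{CL-(L-j)\Lambda}.$$

Apply Fischer's inequality to $1+S$, and then Hadamard's inequality to $1+S_u^{-1}$ and to the remaining block. The result is

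$$0\le\Psi(u)-\log\det S_u\le\sum_\alpha\log\big(1+e^{CL-||\alpha|-L|\Lambda/2}\big)=o(kL).$$

For the last step, only $o(k)$ indices satisfy $||\alpha|-L|\le4CL/\Lambda$, and each contributes $O(L)$. The other indices contribute $O(L^{d-1})$ in total.

Since $m=o(L)$, (F1) shows that the form of $S_u/\zeta$, viewed on $\mathcal P_L$, agrees with $\sup_X|F|^2e^{Lu}$ within $e^{o(L)}$. *Lemma 5* with $K=X$ yields

$$\frac{\Psi(u)-\Psi(0)}{kL}\longrightarrow\mathcal E(0)-\mathcal E(-u). \qquad\textbf{[14]}$$

Now expand $e^{\Psi(u)}$ in principal minors of $G$ and keep only the term $I$. By **5**,

$$\Psi(u)\ge kL\int u\,d\nu_I+\sum_{j\le k}\log(\zeta\lambda_j)-O(k\log k).$$

Interlacing and $\lambda_j\le n$ give

$$\sum_{j\le k}\log(\zeta\lambda_j)\ge\log\det S_0-(n_L-k)\log(\zeta n)=\Psi(0)-o(kL).$$

Together with **14**, these bounds imply $\limsup\int u\,d\nu_I\le\mathcal E(0)-\mathcal E(-u)$. Replace $u$ by $\pm\epsilon u$, divide by $\epsilon$, and let $\epsilon\downarrow0$. Differentiability of $\mathcal E$ gives $\int u\,d\nu_I\to\int u\,d\mu_X$. ∎

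**Remarks and Discussion.** With fewer landmarks, the data density does matter. Suppose that every ball of radius $\sigma$ contains $o(n/k)$ data points, as is typical when $k\ll\sigma^{-d}$. The same then holds at radius $T\sigma$, for some $T\to\infty$. A fraction $e^{-o(k)}$ of all multi-indices are therefore $T\sigma$-separated, and by Gershgorin's theorem these have determinant $e^{-o(k)}$. Since $\det G_I\le1$ always, the determinantal law is at most $e^{o(k)}$ times the uniform law. Hoeffding's inequality now shows that $\nu_I$ has the same limit as the data. This proves the first row of the table.

The critical measures connect the regimes on either side. As $t\to\infty$, a diagonal argument with greedy pivoting and *Theorem 5* gives $\mu_t/\mu_t(X)\to\mu_X$. As $t\to0$ the limit is normalized volume, because our proof of (iii) in *Theorem 2* needs only $\kappa\to0$.

We now compare these results with earlier work. Previous descriptions of landmarks known to us concern particular selection rules. For kernels of finite smoothness, greedy points are quasi-uniform (10, 11), and ridge leverage scores have been related to the data density through Christoffel functions (12, 13). For analytic radial kernels in one dimension, Bos and Maier (14) showed that determinant-maximizing points are distributed like Fekete points. Barthelmé et al. (15) found the limit of determinantal sampling as $\sigma\to\infty$ with $k$ fixed. Schreiber (16) recently reported evenly spaced landmarks arising from optimization on the sphere. *Theorems 1*, *2*, and *4* apply instead to every sufficiently accurate selection, including the optimum. We know of no earlier result of that kind, nor of a description of the landmarks at the critical scale.

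Widom (17) determined the decay of exponentially small eigenvalues in one dimension. Upper bounds for Gaussian kernels on domains and manifolds appear in refs. 18 and 19. Our results give matching upper and lower exponents as the bandwidth shrinks. Pluripotential theory has also been used to describe Kolmogorov widths (20) and small eigenvalues of Toeplitz operators (21), and the first part of *Lemma 6* belongs to that line of work.

Several ideas in the proofs are borrowed. Simon (22) compared traces of compressed multiplication operators to locate zeros of orthogonal polynomials. The commutator identity in *Theorem 1* is of Berger–Shaw type (23). The dimension count in *Theorem 3* follows the pattern of Landau's density theorem (24); see ref. 25 for polynomials. Those density theorems assume stable sampling, which a small Nyström error does not imply. The window estimate adapts a variance bound for orthogonal polynomial ensembles (26). The last step of *Theorem 5* is the variational argument of Berman, Boucksom, and Witt Nyström (27). Products of pivots, as in *Lemma 2*, are a classical tool, used recently in ref. 28.

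The limit theorems have restrictions. They require fixed dimension and analytic geometry, and they give no explicit constants at practical problem sizes. *Theorems 4* and *5* are proved only for full-dimensional regions. *Theorem 5* makes no claim about selections that are accurate but have a small determinant.

## Implications for Numerical Implementation

The algorithm of ref. 3 returns the eigenvalues of $G_I$ and the extensions of its unit eigenvectors $v_j$. Up to scaling, these extensions are

$$\tilde u_j(x)=\frac{\sqrt k}{\lambda_j(G_I)}\sum_{i\in I}g(x,x_i)\,v_j(i).$$

They are meant to approximate the eigenvectors of $G$. *Theorem 5* identifies their actual limit.

**Corollary.** *Fix $\sigma$ in Theorem 5, and select $I$ by any determinant-based rule. Let $(\beta_j,\psi_j)$ be the ordered eigenvalues and normalized eigenfunctions of the integral operator with kernel $g$ on $L^2(\mu_X)$. Then $\lambda_j(G_I)/k\to\beta_j$ in probability. If $\beta_j$ is simple, then, up to sign, $\tilde u_j\to\psi_j$ uniformly in probability.*

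*Proof:* The map $x\mapsto g_x\otimes g_x$ is continuous in the Frobenius norm. Hence $\int g_x\otimes g_x\,d\nu_I\to\int g_x\otimes g_x\,d\mu_X$ in that norm. The eigenvalues converge, and eigenvectors of simple eigenvalues converge in $\mathcal H$. Convergence in $\mathcal H$ implies uniform convergence, by **1**. ∎

If the empirical distribution of the data tends to $\nu$, the same argument shows that the eigenpairs of $G/n$ tend to those of $\int g_x\otimes g_x\,d\nu$. This operator determines $\nu$, because its quadratic form at $g_y$ is a Gaussian convolution of $\nu$. The two limiting eigensystems therefore coincide only if $\nu=\mu_X$.

A practitioner who wants the spectrum of $G$ should thus diagonalize $\widetilde G$ itself, which takes $O(nk^2)$ operations (2). Extending the eigenvectors of $G_I$ gives an embedding determined by the support of the data alone. On a manifold, *Theorem 2* has a similar consequence: spectral analysis of the landmarks with any fixed continuous positive-definite kernel converges to the analysis with respect to volume, with no density estimate required.

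## Summary

We have determined the limiting distribution of the most informative subset of a dataset for Gaussian Nyström approximation, over a broad range of landmark counts. Accuracy forces the landmarks to follow the leverage scores. Between the scales $\sigma^{-d}$ and $\sigma^{-2d}$ they become uniform in volume and attain an explicit error exponent, which uniform sampling from a nonconstant density does not reach. On Euclidean domains, they follow a Monge–Ampère measure at the upper scale, and beyond it determinant-based rules converge to the equilibrium measure. In each of these regimes, the limit depends on the shape of the data and not on their density.
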